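# A SHORT PROOF OF THE LIMIT THEOREM FOR A MONOTONE DENSITY ESTIMATED FROM CENSORED DATA

Claude

*Autonomous unpublished manuscript*

> Huang and Zhang found the cube-root limit law of the nonparametric maximum likelihood estimator (NPMLE) of a nonincreasing density from right-censored data. We give a short proof of their theorem, in its full finite-dimensional form, at any positive point where the density has a negative derivative and the censoring distribution function is continuous and less than one. Their Hölder condition on the censoring distribution is not needed. The proof uses neither the product-limit estimator nor a strong approximation. Its main step is a deterministic inequality, obtained by examining one linear piece of the estimated distribution function at a time.

*Key words and phrases.* Monotone density, right censoring, nonparametric maximum likelihood, switching relation, Marshall's lemma.

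## 1. Introduction

Let $X>0$ be a lifetime whose distribution function $F$ has a left-continuous nonincreasing density $f$. Let $Y\ge0$ be a censoring time, independent of $X$, with an arbitrary distribution function $G$. From $n$ independent copies $(X_i,Y_i)$ of this pair, one sees only $T_i=\min\{X_i,Y_i\}$ and $\delta_i=I\{X_i\le Y_i\}$. Our subject is the local limit law of the NPMLE $f_n$ of $f$. The residual life of a stationary renewal process is a standard example of such a lifetime; see Laslett (1982) and Vardi (1989) for applications and algorithms.

For uncensored data, $f_n$ is the slope of the least concave majorant (LCM) of the empirical distribution function [Grenander (1956)], and its limit law is due to Prakasa Rao (1969). Under censoring, $f_n$ is defined only implicitly. Huang and Zhang (1994, Theorem 3) obtained its limit law from a self-consistency equation. They compare the NPMLE with the product-limit estimator through an integral equation, apply the weak convergence theorem of Breslow and Crowley (1974), expand the self-consistency equation with the strong approximation of Komlós, Major and Tusnády (1975), and localize the LCM.

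Huang and Wellner (1995) reach the pointwise law by analyzing a second estimator, the slope of the LCM of the product-limit estimator, and proving that the two are asymptotically equivalent. [Our account of their paper follows Westling and Carone (2020), who develop a general theory for estimators of this second kind.]

We work with $f_n$ alone. One differentiation of the likelihood shows that $f_n$ is a Grenander estimator of the uncensored observations on a random time scale. A deterministic inequality, Proposition 1, shows that on a suitable interval the speed of this time scale is within $O_p(n^{-1/2})$ of $1-G$. Such an error is invisible at the scale $n^{-1/3}$, so the argument for uncensored data goes through. No second estimator, integral equation or expansion of the self-consistency equation is involved.

Several ingredients are borrowed. The first-order conditions in Theorem 1 are those of Huang and Zhang [see their (2.2) and (3.1)], although we derive them without their induction. Characterizing an NPMLE by directional derivatives is the method of Groeneboom and Wellner (1992). Section 5 follows the switching method of Groeneboom (1985), in the argmax form of Kim and Pollard (1990) and van der Vaart and Wellner (1996). Grenander estimators on data-dependent time scales are treated by Westling and Carone (2020), who assume a rate for the time scale. Here that scale depends on $f_n$ itself, and finding its rate is the main difficulty. Proposition 1, which we have not seen elsewhere, is in the spirit of the lemma of Marshall (1970) and its extension by Dümbgen, Rufibach and Wellner (2007).

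We write $S=1-F$ and $\overline G=1-G$, and use the bar in the same way for other distribution functions. Ties among censored observations are allowed.

## 2. Main results

Put $H_j(t)=P\{T_1\le t,\ \delta_1=j\}$ for $j=0,1$, and $H=H_0+H_1$. Their empirical versions are $H_{0n}$, $H_{1n}$ and $H_n$. By independence,

$$dH_0=S\,dG,\qquad dH_1=f\,\overline G\,dt,\qquad \overline H=S\,\overline G .$$

Call $g$ *admissible* if it is nonnegative, left-continuous and nonincreasing on $(0,\infty)$, with $\int_0^\infty g\le1$. The NPMLE $f_n$ is an admissible function that maximizes

$$l(g)=\frac1n\sum_{i=1}^n\Big[\delta_i\log g(T_i)+(1-\delta_i)\log\Big(1-\int_0^{T_i}g\Big)\Big].$$

Let $F_n(t)=\int_0^tf_n$ and $S_n=1-F_n$. The maximum of $l$ is finite, as a uniform density on a long interval shows. Values of $f_n$ beyond the largest observation do not enter $l$, and we set them to zero. Under the assumptions of Theorem 2, this convention affects $f_n$ near $x$ only with probability tending to zero.

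As Huang and Zhang observed, $f_n$ is a step function. Indeed, let $0=y_0<y_1<\cdots$ list zero and the distinct positive observed times, and suppose that an admissible $g$ with $l(g)>-\infty$ is not constant on $(y_{i-1},y_i]$. Replace $g$ there by its average if some observation at $y_i$ is uncensored, and by $g(y_i)$ otherwise. The result is admissible and has a strictly larger value of $l$. This reduction to a compact set of step functions also shows that a maximizer exists.

The *knots* of $f_n$ are its jump points together with $0$. Define

$$C_n(t)=1-\int_{[0,t]}\frac{dH_{0n}(s)}{S_n(s)},$$

which makes sense because $S_n>0$ at every censored observation. Replacing $H_{0n}$ and $S_n$ by $H_0$ and $S$ would give $\overline G(t)$ wherever $S(t)>0$.

**THEOREM 1.** *For all $t\ge0$, we have $C_n(t)\ge0$ and*

$$\overline H_n(t)-S_n(t)C_n(t)=\int_0^tf_n(s)C_n(s)\,ds-H_{1n}(t)\ \ge\ 0. \tag{2.1}$$

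*Both sides of the identity vanish at every knot.*

**COROLLARY 1.** *For $c>0$, let $U_n(c)=\max\{t>0: f_n(t)\ge c\}$, with $\max\emptyset=0$. Then $U_n(c)$ maximizes*

$$H_{1n}(t)-c\int_0^tC_n(s)\,ds$$

*over $t\ge0$. For $t>0$, we have $f_n(t)\ge c$ if and only if $U_n(c)\ge t$.*

To state the limit theorem, let $W$ be a standard two-sided Brownian motion with $W(0)=0$. Put $\eta(t)=W(t)-t^2$, and let $D\eta$ be the left derivative of the LCM of $\eta$ on the real line.

**THEOREM 2.** *Let $x>0$. Assume that $f'(x)$ exists and is negative, that $G(x)<1$, and that $G$ is continuous at $x$. Put*

$$\gamma_n(t)=\Big(\frac{2n\overline G(x)}{f(x)|f'(x)|}\Big)^{1/3}\big(f_n(x+tn^{-1/3})-f(x)\big),\qquad a=\Big(\frac{|f'(x)|^2\,\overline G(x)}{4f(x)}\Big)^{1/3}.$$

*Then, for all real $t_1,\dots,t_k$,*

$$\big(\gamma_n(t_1),\dots,\gamma_n(t_k)\big)\to_{\mathcal D}\big(D\eta(at_1),\dots,D\eta(at_k)\big).$$

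**REMARK.** This contains Theorem 3 of Huang and Zhang (1994), where continuity at $x$ is replaced by the stronger assumption $G(x+t)-G(x)=o(|t|^{1/2})$.

Section 3 proves Theorem 1 and Corollary 1, Section 4 bounds $C_n-\overline G$, and Section 5 proves Theorem 2. The Appendix verifies two standard properties of the local empirical process.

## 3. A necessary condition

**PROOF OF THEOREM 1.** The functions $(1-\varepsilon)f_n$, $0\le\varepsilon<1$, are admissible. Therefore

$$0\ge\frac{d}{d\varepsilon}\,l\big((1-\varepsilon)f_n\big)\Big|_{\varepsilon=0}=-H_{1n}(\infty)+\int\frac{F_n}{S_n}\,dH_{0n}=-C_n(\infty).$$

Since $C_n$ is nonincreasing, it is nonnegative.

Next fix $t>0$ and consider

$$g_\varepsilon(s)=f_n(s)\,\frac{1+\varepsilon I\{s\le t\}}{1+\varepsilon F_n(t)},\qquad\text{for which}\qquad 1-\int_0^sg_\varepsilon=\frac{S_n(s)+\varepsilon\,\big(S_n(s)-S_n(t)\big)^+}{1+\varepsilon F_n(t)}.$$

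This function is admissible for $\varepsilon\ge0$. If $f_n$ jumps at $t$, it is also admissible for small negative $\varepsilon$. Hence

$$\frac{d}{d\varepsilon}\,l(g_\varepsilon)\Big|_{\varepsilon=0}=H_{1n}(t)+\int_{[0,t]}\frac{S_n(s)-S_n(t)}{S_n(s)}\,dH_{0n}(s)-F_n(t)$$

is nonpositive, and is zero at a jump. Splitting the fraction shows that this expression equals $S_n(t)C_n(t)-\overline H_n(t)$. Writing $S_n(s)-S_n(t)=\int_s^tf_n$ and using Fubini's theorem shows that it also equals $H_{1n}(t)-\int_0^tf_nC_n$. Both forms vanish at $t=0$. □

**PROOF OF COROLLARY 1.** The last assertion holds because $f_n$ is nonincreasing and left-continuous. The point $U=U_n(c)$ is a knot, and $(f_n-c)C_n$ is nonnegative before $U$ and nonpositive after it. By (2.1),

$$H_{1n}(t)-c\int_0^tC_n\le\int_0^t(f_n-c)C_n\le\int_0^U(f_n-c)C_n=H_{1n}(U)-c\int_0^UC_n.\qquad\square$$

## 4. Uniform consistency

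In this section $\tau>0$ is a point such that

$$f(\tau)>0,\qquad G(\tau)<1,\qquad S(\sigma)>0,\quad\text{where }\sigma=\tau+S(\tau)/f(\tau). \tag{4.1}$$

Thus $\sigma$ is the zero of the tangent to $S$ at $\tau$. For $0<t\le\tau$, convexity gives $S(t)\le S(\tau)+(\tau-t)f(t)$, and so

$$t+S(t)/f(t)\le\sigma. \tag{4.2}$$

We compare $C_n$ with the function obtained by using the true $S$ in its definition. For $0\le t\le\sigma$, let

$$B_n(t)=1-\int_{[0,t]}\frac{dH_{0n}(s)}{S(s)},\qquad \varepsilon_n=\sup_{0\le t\le\sigma}\Big|B_n(t)-\frac{\overline H_n(t)}{S(t)}\Big|.$$

**PROPOSITION 1.** *Assume (4.1). For every sample with $B_n(\tau)>\varepsilon_n$, and all $t\in[0,\tau]$,*

$$\Big|\frac{S_n(t)}{S(t)}\,C_n(t)-B_n(t)\Big|\le\varepsilon_n, \tag{4.3}$$

$$|C_n(t)-B_n(t)|\le\varepsilon_n. \tag{4.4}$$

**PROOF.** The assumption gives $\overline H_n(\tau)>0$. So some observation exceeds $\tau$, and $S_n(\tau)>0$ because $l(f_n)$ is finite. Put $r=S/S_n$. On $[0,\sigma]$,

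$$dC_n=r\,dB_n,\qquad dB_n\le0.$$

By (2.1), $C_n\le r\overline H_n/S\le r(B_n+\varepsilon_n)$ on $[0,\tau]$. To prove (4.3), it remains to show that

$$C_n(t)\ge r(t)\big(B_n(t)-\varepsilon_n\big),\qquad 0\le t\le\tau. \tag{4.5}$$

At a knot this follows from the equality $C_n=r\overline H_n/S$. Otherwise, let $\alpha<t<\beta\le\infty$ be the neighboring knots, with $\beta=\infty$ if no knot follows $t$. Where $S_n>0$, we have $r'=\varphi/S_n^2$ almost everywhere, with $\varphi=f_nS-fS_n$. On $(\alpha,\beta)$ the function $f_n$ is constant, so $d\varphi=-S_n\,df\ge0$. There are thus two cases.

*Case 1: $\varphi(t)\le0$.* Then $r$ is nonincreasing on $[\alpha,t]$. Using (4.5) at the knot $\alpha$,

$$C_n(t)=C_n(\alpha)+\int_{(\alpha,t]}r\,dB_n\ge r(\alpha)\big(B_n(\alpha)-\varepsilon_n\big)+r(\alpha)\big(B_n(t)-B_n(\alpha)\big).$$

The right side is $r(\alpha)(B_n(t)-\varepsilon_n)$. Since $r(\alpha)\ge r(t)$ and $B_n(t)>\varepsilon_n$, (4.5) follows.

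*Case 2: $\varphi(t)>0$.* Then $f_n(t)>0$, so $\beta$ is a finite knot, and $r$ is nondecreasing on $[t,\beta]$, possibly with $r(\beta)=\infty$. From $S_n(\beta)\ge0$, $\varphi(t)>0$ and (4.2),

$$\beta\le t+S_n(t)/f_n(t)<t+S(t)/f(t)\le\sigma .$$

Also $C_n(\beta)\ge r(t)\overline H_n(\beta)/S(\beta)$. This follows from the equality in (2.1) at $\beta$ if $S_n(\beta)>0$. If $S_n(\beta)=0$, that equality gives $\overline H_n(\beta)=0$, and we use $C_n\ge0$. Consequently

$$C_n(t)=C_n(\beta)-\int_{(t,\beta]}r\,dB_n\ge r(t)\big(B_n(\beta)-\varepsilon_n\big)+r(t)\big(B_n(t)-B_n(\beta)\big),$$

which is (4.5).

Finally, $C_n-B_n$ is a step function that starts from zero at $0-$ and has increments $(r-1)\,dB_n$. At an upward jump in $[0,\tau]$ we have $r<1$, so (4.3) gives $C_n\le B_n+\varepsilon_n$. At a downward jump we have $r>1$, so (4.3) gives $C_n\ge B_n-\varepsilon_n$. No jump can therefore take $C_n-B_n$ out of $[-\varepsilon_n,\varepsilon_n]$, and (4.4) is proved. □

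**LEMMA 1.** *Under (4.1), both $C_n-\overline G$ and $F_n-F$ are $O_p(n^{-1/2})$, uniformly on $[0,\tau]$.*

**PROOF.** By Donsker's theorem, $H_{0n}-H_0$ and $H_n-H$ are uniformly $O_p(n^{-1/2})$. For $t\le\sigma$,

$$B_n(t)-\overline G(t)=-\int_{[0,t]}\frac{d(H_{0n}-H_0)}{S},\qquad \frac{\overline H_n(t)}{S(t)}-\overline G(t)=-\frac{H_n(t)-H(t)}{S(t)}.$$

Since $1/S$ is monotone and bounded on $[0,\sigma]$, integration by parts shows that the first expression is uniformly $O_p(n^{-1/2})$, and clearly so is the second. Hence $\varepsilon_n=O_p(n^{-1/2})$ and $B_n(\tau)\to\overline G(\tau)>0$ in probability. Proposition 1 thus applies with probability tending to one. Now (4.4) gives the claim for $C_n$, and (4.3) and (4.4) together give $|S_n/S-1|\le2\varepsilon_n/(B_n(\tau)-\varepsilon_n)$ on $[0,\tau]$. □

## 5. Asymptotic distribution of the NPMLE

Assume the conditions of Theorem 2. They imply that $f$ is positive and continuous at $x$, and that $H_1'(x)=q$, where $q=f(x)\overline G(x)$. Put

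$$\kappa=|f'(x)|/2,\qquad h=n^{-1/3}/a .$$

The constants have been chosen so that

$$\gamma_n(t)=\frac{f_n(x+hat)-f(x)}{\kappa h},\qquad \frac1{\kappa\overline G(x)h^2}=\Big(\frac n{qh}\Big)^{1/2}. \tag{5.1}$$

The randomness enters through the local empirical process

$$W_n(s)=\Big(\frac n{qh}\Big)^{1/2}\big[(H_{1n}-H_1)(x+hs)-(H_{1n}-H_1)(x)\big].$$

The following lemma is proved in the Appendix.

**LEMMA 2.** *Under the conditions of Theorem 2:* (i) *$W_n\to_{\mathcal D}W$ in the uniform metric on each compact interval;* (ii) *$\sup_{|s|\ge1}|W_n(s)/s|=O_p(1)$.*

We also use two general results.

(A) Suppose that processes on $\mathbb R^k$ converge in distribution, in the uniform metric on each compact set, to a continuous process that almost surely attains its maximum at exactly one point. Then any $O_p(1)$ sequence of their maximizers converges in distribution to that point [van der Vaart and Wellner (1996), Theorem 3.2.2].

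(B) A continuous Gaussian process on $\mathbb R$, whose increments between distinct points all have positive variance, almost surely has at most one maximizer [Kim and Pollard (1990), Lemma 2.6].

**PROOF OF THEOREM 2.** Since $f'(x)<0$, the graph of $S$ to the right of $x$ lies strictly above its tangent at $x$. In particular, $S(x+S(x)/f(x))>0$. By continuity at $x$, we can fix $\tau>x$ satisfying (4.1).

*Step 1.* [Switching.] For real $u$ and large $n$, put

$$c_n=f(x)+\kappa hu>0,\qquad \xi_n(u)=\big(U_n(c_n)-x\big)/h .$$

By Corollary 1 and (5.1), for fixed $t$ and large $n$,

$$\gamma_n(t)\ge u\iff\xi_n(u)\ge at. \tag{5.2}$$

Center the criterion of Corollary 1 at $x$ and divide it by $\kappa\overline G(x)h^2$. This shows that $\xi_n(u)$ maximizes

$$\eta_{n,u}(s)=W_n(s)+\int_0^s\frac{f(x+hv)\overline G(x+hv)-c_nC_n(x+hv)}{\kappa h\,\overline G(x)}\,dv,\qquad s\ge-x/h .$$

Extend $\eta_{n,u}$ as a constant to the left of $-x/h$. By Lemma 1, replacing $C_n$ by $\overline G$ changes the integrand by $O_p(n^{-1/6})$. Hence, uniformly for $0\le x+hs\le\tau$,

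$$\eta_{n,u}(s)=W_n(s)+\int_0^s\frac{\overline G(x+hv)}{\overline G(x)}\Big(\frac{f(x+hv)-f(x)}{\kappa h}-u\Big)dv+|s|\,O_p(n^{-1/6}). \tag{5.3}$$

*Step 2.* [Tightness.] By monotonicity and Lemma 1,

$$f_n(\tau)\le\frac{F_n(\tau)-F_n(x)}{\tau-x}\to\frac{F(\tau)-F(x)}{\tau-x}<f(x)$$

in probability. So $U_n(c_n)<\tau$ with probability tending to one, and then (5.3) applies at $s=\xi_n(u)$.

For $y\in(0,\tau]$ with $y\ne x$, the quotient $(f(y)-f(x))/(y-x)$ is bounded above by a negative constant. This follows from $f'(x)<0$ near $x$, and from monotonicity elsewhere. Also $\overline G(\tau)\le\overline G(y)\le1$. Therefore (5.3) and Lemma 2(ii) give a constant $\lambda>0$ such that

$$\eta_{n,u}(s)\le-\lambda s^2+|s|\,O_p(1),\qquad\text{uniformly for }|s|\ge1,\ 0\le x+hs\le\tau .$$

The maximum of $\eta_{n,u}$ is at least $\eta_{n,u}(0)=0$. It follows that $\xi_n(u)=O_p(1)$.

*Step 3.* [Passage to the limit.] The integrand in (5.3) tends to $-2v-u$, uniformly on compact sets. Fix $u_1,\dots,u_k$. By Lemma 2(i),

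$$\sum_{j=1}^k\eta_{n,u_j}(s_j)\to_{\mathcal D}\sum_{j=1}^k\big(\eta(s_j)-u_js_j\big)$$

in the uniform metric on each compact subset of $\mathbb R^k$. The continuous process $\eta(s)-us$ tends to $-\infty$ as $|s|\to\infty$, so by (B) it almost surely has a unique maximizer $\xi(u)$. Step 2 and (A) now give

$$\big(\xi_n(u_1),\dots,\xi_n(u_k)\big)\to_{\mathcal D}\big(\xi(u_1),\dots,\xi(u_k)\big).$$

For each fixed $s$ we have $P\{\xi(u)=s\}=0$, because $\limsup_{v\downarrow0}(W(s+v)-W(s))/v=\infty$ almost surely. Moreover, the line of slope $u$ that supports the LCM of $\eta$ touches it only at $\xi(u)$. Thus $\xi(u)\ge s$ if and only if $D\eta(s)\ge u$. With (5.2), this yields

$$P\{\gamma_n(t_j)\ge u_j,\ 1\le j\le k\}\to P\{\xi(u_j)\ge at_j,\ 1\le j\le k\}=P\{D\eta(at_j)\ge u_j,\ 1\le j\le k\}.$$

As $u_1,\dots,u_k$ are arbitrary, the theorem follows. □

## APPENDIX

Both parts of Lemma 2 are classical in substance; see Shorack and Wellner (1986) for the representation and the martingale used below.

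**PROOF OF LEMMA 2.** (i) Fix $K>0$. The number $m$ of uncensored observations in $(x-hK,x+hK]$ is binomial, with success probability $\pi_n\sim2Kqh$. Uniformly for $|s|\le K$,

$$\phi_n(s)=\frac{H_1(x+hs)-H_1(x-hK)}{\pi_n}\to\frac{s+K}{2K}.$$

Given $m$, these observations are independent and identically distributed. We may therefore represent the number of them up to $x+hs$ as $m\Gamma_m(\phi_n(s))$, where $\Gamma_m$ is the empirical distribution function of the first $m$ terms of a uniform sequence independent of $m$. Then

$$W_n(s)=\Big(\frac{\pi_n}{qh}\Big)^{1/2}\big[Z_n(\phi_n(s))-Z_n(\phi_n(0))\big],\qquad Z_n(v)=\frac{m(\Gamma_m(v)-v)+v(m-n\pi_n)}{(n\pi_n)^{1/2}} .$$

Here $\pi_n\to0$ and $n\pi_n\to\infty$. Apply Donsker's theorem conditionally on $m$, and the central limit theorem to $m$. The limit of $Z_n(v)$ is a Brownian bridge plus $v$ times an independent standard normal variable, that is, a Brownian motion on $[0,1]$. Brownian scaling gives (i).

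(ii) Let $N(s)$ count the uncensored observations between $x$ and $x+hs$. Its mean is $np(s)$, where $p(s)=|H_1(x+hs)-H_1(x)|$. Since $H_1$ is concave on $[0,\infty)$ with $H_1(0)=0$ and $H_1\le1$, we have $p(s)\le h|s|/x$. Hence

$$\Big|\frac{W_n(s)}s\Big|\le\frac1x\Big(\frac{nh}q\Big)^{1/2}|R(s)|,\qquad R(s)=\frac{N(s)}{np(s)}-1 .$$

For $1\le s<s'$, given the counts from $s'$ onward, $N(s)$ is binomial with parameters $N(s')$ and $p(s)/p(s')$. So $R$ is a reverse martingale on $[1,\infty)$, and Doob's inequality gives

$$E\sup_{s\ge1}R(s)^2\le4ER(1)^2\le\frac4{np(1)}=O\Big(\frac1{nh}\Big).$$

The same argument applies to $s\le-1$, and (ii) follows. □
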